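# A SHORT INDUCTIVE PROOF FOR MULTICUT AND INTEGRAL MULTIFLOW IN ROOTED TREES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Costa, Létocart and Roupin proved that, in a rooted tree with $n$ vertices, integral capacities and $K$ distinct ancestor–descendant pairs, a maximum integral multiflow and a minimum multicut have the same value and can be computed in $O(\min(Kn,n^2))$ time. We prove this by one induction on the tree. The edges leaving the set of vertices reachable from the root through unsaturated edges pay exactly for the greedy flow that starts in this set, and the rest of the flow is greedy on the subtrees below. The proof needs no complementary slackness, no pruning of saturated edges and no special data structure.

**keywords.** integral multiflow, multicut, rooted tree, greedy algorithm, min-max theorem.

## 1. Introduction

Let $T=(V,E)$ be a tree on $n$ vertices whose edges are directed away from a root, and let each edge $e$ have a positive integral capacity $u_e$. We are given $K\ge 1$ distinct pairs $(s_k,t_k)$, the *commodities*. Each source $s_k$ is a proper ancestor of its sink $t_k$, and $p_k$ denotes the path from $s_k$ to $t_k$. The integral multiflow problem asks for the largest number of units that can be sent along these paths within the capacities. The multicut problem asks for a set of edges of least total capacity that meets all the paths. Costa, Létocart and Roupin [1] showed that the two optima are equal and that a greedy algorithm finds both in $O(\min(Kn,n^2))$ time. This note gives a simpler proof of their theorem.

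The greedy rule serves the deepest sources first. Garg, Vazirani and Yannakakis [5] had used it, followed by a reverse deletion of saturated edges, to approximate both problems in undirected trees. The proof in [1] also prunes the saturated edges. It shows, by an induction with three cases, that a multicut survives, and concludes by complementary slackness. Its $O(n^2)$ bound relies on a structure that stores all the paths of the tree. Emek, Kutten, Shalom and Zaks [2] prove the optimality of the greedy flow by an exchange argument, which produces no multicut.

The shortest earlier route that we know specializes the primal-dual algorithm for totally balanced matrices of Kolen [7] and Hoffman, Kolen and Sakarovitch [6]; see also Farber [3] and the account in [8, Section 4.1]. One orders the path–edge matrix so that it avoids the submatrix $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$ and prunes the saturated edges by a dominance relation. One then uses the excluded submatrix to show that every path is still cut, and checks complementary slackness.

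The primal-dual proofs all have to reconcile two demands on the pruned set: it must meet every path, and it must not meet a path carrying flow twice. They do so by examining two overlapping paths and the positions of saturated edges on them. Our proof has no such step. We take the reachable-set cut of Ford and Fulkerson [4] at the root and observe that it leaves smaller copies of the same situation. The contribution is this induction; the resulting flow and multicut are those of [1].

Section 2 states the two problems and the inequality between them. Section 3 gives the algorithm, its proof and its running time, and Section 4 concludes.

## 2. Two dual problems

A *multiflow* is a vector $f=(f_1,\dots,f_K)\ge 0$ such that $\sum_{k:\,e\in p_k}f_k\le u_e$ for every edge $e$. Its value is $|f|=\sum_k f_k$. The slack in the constraint of $e$ is the *residual capacity* of $e$, and $e$ is *saturated* when this slack is zero. A *multicut* is a set $C\subseteq E$ containing an edge of every $p_k$. Its value is $u(C)=\sum_{e\in C}u_e$.

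For every multiflow $f$ and every multicut $C$,

$$|f|\;\le\;\sum_{e\in C}\ \sum_{k:\,e\in p_k}f_k\;\le\;u(C).\tag{1}$$

So a multiflow and a multicut of equal value are both optimal.

## 3. A greedy flow and a recursive cut

### 3.1. The multiflow procedure

The *depth* of a vertex is its distance from the root. The first procedure is that of [1] and [5].

> **procedure** *Flow*$(T)$
>
> 1. Start with $f=0$.
> 2. Take the commodities by nonincreasing depth of their sources, breaking ties arbitrarily. For each $k$ in turn, set $f_k$ to the smallest residual capacity on $p_k$.

We call any possible output a *greedy multiflow* of $T$. A greedy multiflow is integral, and it saturates at least one edge of every path $p_k$.

### 3.2. The cut procedure

The second procedure receives a rooted tree and a greedy multiflow of it.

> **procedure** *Cut*$(T,f)$
>
> 1. Find the set $R$ of vertices reachable from the root through unsaturated edges. Let $e_1,\dots,e_m$ be the edges leaving $R$, and let $T_i$ be the subtree formed by the head of $e_i$ and all its descendants.
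> 2. Withdraw the commodities whose source is in $R$, together with their flow. Let $f^i$ be the restriction of $f$ to the commodities whose source is in $T_i$.
> 3. Return $\{e_1,\dots,e_m\}\cup \mathit{Cut}(T_1,f^1)\cup\dots\cup \mathit{Cut}(T_m,f^m)$.

For example, take the path $v_0v_1v_2v_3v_4$ with successive capacities $2,1,3,2$ and the commodities $(v_2,v_4)$ and $(v_0,v_3)$. They receive $2$ units and $1$ unit, which saturates the last three edges. The first call of *Cut* selects $v_1v_2$ and withdraws $(v_0,v_3)$. The edge $v_2v_3$ is then unsaturated, so the next call selects $v_3v_4$. The flow and the cut both have value $3$.

### 3.3. Proof of optimality

**Lemma.** *If $f$ is a greedy multiflow of a rooted tree $T$, possibly with no commodities, then $\mathit{Cut}(T,f)$ is a multicut of value $|f|$.*

*Proof.* We use induction on the number of vertices. The set $R$ and the subtrees $T_1,\dots,T_m$ partition the vertices. No edge enters $R$, and no edge leaves a subtree $T_i$.

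A path $p_k$ that starts in $R$ contains a saturated edge, so it leaves $R$, through exactly one $e_i$. The edges $e_i$ are saturated, and only paths starting in $R$ use them. Hence these edges cut all the commodities with source in $R$, and

$$\sum_{k:\,s_k\in R}f_k=\sum_{i=1}^m u_{e_i}.\tag{2}$$

Every other commodity lies entirely in one $T_i$. The commodities of $T_i$ were routed before any flow entered $T_i$ from outside, because such flow starts at a proper ancestor of the root of $T_i$. So $f^i$ is a greedy multiflow of $T_i$. By induction, $\mathit{Cut}(T_i,f^i)$ cuts these commodities and has value $|f^i|$.

The returned set therefore cuts every commodity, and by (2) its value is

$$\sum_{k:\,s_k\in R}f_k+\sum_{i=1}^m|f^i|=|f|.$$

When $m=0$ the argument makes no use of the induction hypothesis, so it also covers the one-vertex tree. $\square$

### 3.4. Running time

As in [1], an arithmetic operation takes unit time.

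**Theorem** (Costa, Létocart and Roupin [1]). *Consider a rooted tree with $n$ vertices, positive integral capacities and $K\ge1$ distinct commodities, each source being a proper ancestor of its sink. The procedures Flow and Cut give a maximum integral multiflow and a minimum multicut, of equal value, and can be run in $O(\min(Kn,n^2))$ time.*

*Proof.* Equality and optimality follow from the Lemma and (1).

To order the commodities, list them at their sources and visit the vertices in reverse breadth-first order. This takes $O(n+K)$ time.

Among commodities with the same sink, only the first one treated can receive flow: the later paths contain its path, and hence a saturated edge. So *Flow* marks each sink when it first occurs, and skips in constant time every later commodity with that sink. At most $\min(K,n)$ commodities are actually routed. Each takes $O(n)$ time, following parent pointers from $t_k$ to $s_k$.

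The recursive calls of *Cut* work in place, on the same array of residual capacities. Their sets $R$ partition $V$, so in total each edge is inspected once and each commodity is withdrawn once. A withdrawal takes constant time if $f_k=0$, and $O(n)$ time for each of the at most $\min(K,n)$ other commodities.

The total is $O(n+K+n\min(K,n))$. Since $1\le K\le n^2$, this is $O(\min(Kn,n^2))$. $\square$

If pairs may be repeated, the same proof applies, with an additional $O(K)$ term for reading them.

## 4. Conclusion

The theorem of [1] follows from the Ford–Fulkerson cut, applied at the root and again below each selected edge. The order of the commodities enters the optimality proof once, to show that the flow left in a subtree is greedy. Marking the sinks replaces the data structure of [1].

Although the proof does not need this fact, *Cut* returns the same multicut as the earlier procedures when given the same greedy multiflow $f$. When it inspects an edge $e$, the withdrawn commodities through $e$ are exactly those that cross a selected edge above $e$. Its output $C$ thus obeys the following rule, which determines $C$ from the root downwards:

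> $e\in C$ if and only if $f$ saturates $e$ and no path $p_k$ through $e$ with $f_k>0$ contains an edge of $C$ above $e$.

This is Kolen's pruning rule, as described in [8], with the edges indexed from the leaves upwards. The procedure of [1] takes the paths with $f_k>0$ by nondecreasing source depth, and keeps on each only the highest remaining saturated edge. That edge is never removed afterwards, since later paths through it start no higher. So every removed edge lies below a surviving edge on some path with positive flow, and no surviving edge does. This is the same rule, and the Lemma therefore also proves the correctness of the original multicut procedure of [1].
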